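# A Note on the Glauber Dynamics for Independent Sets in Graphs with Triangles

Claude

*Autonomous unpublished manuscript*

MR Subject Classifications: 68W20, 60J10

## Abstract

We study the Glauber dynamics on the independent sets of an $n$-vertex graph of maximum degree $\Delta$, where a set $\sigma$ has weight $\lambda^{|\sigma|}$. Vigoda showed that it mixes in $O(n\log n)$ steps for $\lambda<\frac{2}{\Delta-2}$, with or without triangles. This range was later extended to the tree uniqueness threshold $\lambda_c(\Delta)$. We show that triangles enlarge the range further.

Let $\rho$ be the maximum, over all vertices, of the spectral radius of the complement of the neighborhood. Then $\rho\le\Delta-1$, with equality only if some vertex of degree $\Delta$ lies in no triangle. Suppose that no neighborhood contains an independent set of size $k+2$, where $k\ge2$. We prove that the mixing time is $O(n\log n)$ when $\lambda\rho\le(1-\delta)\left(\frac{k}{k-1}\right)^{k+1}$, with a constant depending only on $\delta$ and on an upper bound for $\lambda\Delta$. The threshold is best possible whenever $\rho$ is a positive multiple of $k$.

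## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $\Omega$ be its family of independent sets. The hard-core model with fugacity $\lambda>0$ is the distribution

$$\mu(\sigma)=\frac{\lambda^{|\sigma|}}{Z_G},\qquad Z_G=\sum_{\sigma\in\Omega}\lambda^{|\sigma|}.$$

We ask for which $\lambda$ the *Glauber dynamics*, defined below, converges to $\mu$ in $O(n\log n)$ steps.

Vigoda [23] proved this for $\lambda<\frac2{\Delta-2}$, by removing the assumption of triangle-freeness from a result of Luby and Vigoda. Weitz [24] established decay of correlations below

$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}\sim\frac e\Delta .$$

In that range, Anari, Liu and Oveis Gharan [2] obtained polynomial mixing time, and Chen, Liu and Vigoda [10] obtained $O(n\log n)$ for bounded $\Delta$. Chen, Feng, Yin and Zhang [7] and Chen and Eldan [8] made the constant independent of $\Delta$. The mixing time is still polynomial at $\lambda_c(\Delta)$ [5], and can be exponential just above it [19]. So any further gain must use more information than the degree.

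Several such results are known.

- The degree can be replaced by a connective constant in correlation decay algorithms [20]. Under additional hypotheses it can be replaced by the spectral radius of the adjacency or non-backtracking matrix in mixing bounds [12].
- The dynamics mixes in polynomial time for $\lambda<1/(\theta-1)$, where $-\theta$ is the least adjacency eigenvalue [4, 15].
- On bounded-degree graphs with no induced claw [9], or with no induced copy of a fixed subdivided claw [17], it mixes in $O(n\log n)$ steps for every $\lambda$.

Two works are especially close to this note. Michelen and Perkins [18] exploit triangles in a continuum version of Weitz's recursion, which discards a step around a triangle in one of its two directions. Song, Yin and Zhao [22] found the correlation decay threshold for line graphs of hypergraphs. We give a recursion that discards both directions, and use it to prove a mixing bound for arbitrary graphs.

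Write $\Gamma(v)$ for the neighborhood of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. From $\sigma\in\Omega$, one step of the dynamics is as follows.

- Pick $v\in V$ uniformly at random.
- With probability $\frac{\lambda}{1+\lambda}$, move to $\sigma\cup\{v\}$ if this set is independent, and otherwise stay at $\sigma$.
- With the remaining probability, move to $\sigma\setminus\{v\}$.

Let $M_v$ be the adjacency matrix of the complement of $G[\Gamma(v)]$. Thus $M_v(u,w)=1$ exactly when $u,v,w$ is an induced path. Define

$$\rho=\max_{v\in V}\|M_v\|_2,\qquad \Lambda_k=\Big(\frac{k}{k-1}\Big)^{k+1}\quad(k\ge2).$$

The numbers $\Lambda_k=k\lambda_c(k+1)$ decrease from $\Lambda_2=8$ to $e$.

**Theorem 1** *Let $k\ge2$ be an integer, $0<\delta<1$ and $D\ge1$. Let $G$ be a graph on $n\ge2$ vertices in which no neighborhood contains an independent set of size $k+2$. If*

$$\lambda\rho\le(1-\delta)\Lambda_k\qquad\text{and}\qquad\lambda\Delta\le D,$$

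*then the Glauber dynamics has mixing time at most $Cn\log n$, where $C$ depends only on $\delta$ and $D$.*

Every graph of maximum degree $\Delta\ge3$ satisfies the neighborhood condition with $k=\Delta-1$, and has $\rho\le\Delta-1$. Since $\Delta\lambda_c(\Delta)\le12$, Theorem 1 contains the result of [7, 8], including its uniformity in $\Delta$. It gives a strictly larger range as soon as every vertex of degree $\Delta$ lies in a triangle. Here are some examples. In each, the constant depends on $\lambda\Delta$ and on the relative distance to the stated bound.

- If every edge lies in at least $t$ triangles, where $t\le\Delta-3$, we may take $k=\Delta-1-t\ge\rho$. The range then includes all $\lambda<\lambda_c(\Delta-t)$.
- If every vertex has at most $q$ non-adjacent pairs of neighbors, then $\rho^2\le\max_v\operatorname{tr}M_v^2\le2q$. The range includes all $\lambda<e/\sqrt{2q}$.
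- Induced subgraphs of the triangular lattice have $\rho\le3$ and $k=2$. This gives $\lambda<8/3$, whereas $\lambda_c(6)<0.77$.
- Wilf's bound [25] gives $\rho\le\frac{k}{k+1}\Delta$ under the neighborhood condition. Unit disk graphs have $k=4$, so their range includes all $\lambda<5.26/\Delta$.

In the other direction, the threshold $\Lambda_k/\rho$ cannot be raised when $\rho$ is a positive multiple of $k$.

**Theorem 2** *Fix integers $k\ge2$ and $s\ge1$, and put $\lambda^*=\Lambda_k/(ks)$. Let $\mathcal G$ be the class of graphs with $\rho\le ks$ and $\Delta<(k+2)s$ in which no neighborhood contains an independent set of size $k+2$.*

*(a) There is $\lambda'>\lambda^*$ such that, for each $\lambda\in(\lambda^*,\lambda')$, the mixing time is $e^{\Omega(n)}$ on arbitrarily large graphs in $\mathcal G$.*

*(b) For each $\lambda>\lambda^*$, there is no FPRAS for $Z_G$ on $\mathcal G$ unless $\mathrm{NP}=\mathrm{RP}$.*

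The slowly mixing examples are clique blow-ups of regular bipartite graphs. On these the least-eigenvalue criterion reaches $1/\rho$, and Theorem 1 reaches $\Lambda_k/\rho$. On random regular graphs of large degree the least-eigenvalue criterion is the stronger one, so neither result implies the other.

## 2 Background

Let $P$ be the transition matrix of the dynamics, and let $d_{TV}$ denote total variation distance. The mixing time is

$$T_{mix}=\max_{\sigma\in\Omega}\min\{t:\ d_{TV}(P^t(\sigma,\cdot),\mu)\le1/e\}.$$

We also need the model on an induced subgraph $H$ with vertex-dependent fugacities, where $\sigma$ has weight $\prod_{v\in\sigma}\lambda_v$. Its partition function is $Z_H$ and its distribution is $\mu_H$. We write $X$ for a sample, $X_v$ for the indicator of $v\in X$, and $m_v=E[X_v]$.

Our tool for bounding $T_{mix}$ is the following form of spectral independence [2].

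**Theorem 3** *Let $0<\delta<1$, $D\ge1$ and $\eta\ge1$, and let $G$ have $n\ge2$ vertices and $\lambda\Delta\le D$. Suppose that for every induced subgraph $H$, all fugacities $0<\lambda_v\le e^{\delta/2}\lambda$, and all real vectors $g$,*

$$\operatorname{Var}_{\mu_H}\Big(\sum_vg_vX_v\Big)\le\eta\sum_vm_vg_v^2. \tag{1}$$

*Then $T_{mix}\le Cn\log n$, where $C$ depends only on $\delta$, $D$ and $\eta$.*

This kind of implication is known. It combines entropic independence [1] with the field dynamics [6], as in [7, 8]. We include a proof so that the dependence of $C$ can be checked. Its first step adapts the Bochner method of [11]; see also [15].

**Proof of Theorem 3:**

If $\lambda\Delta\le1/2$, path coupling [3] with the Hamming metric contracts by a factor $1-\frac1{2n}$ per step, and we are done. So assume that $\lambda\Delta>1/2$. Then $\frac1{2n}<\lambda\le D$.

For a positive function $f$, let

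$$\operatorname{Ent}f=E[f\log f]-E[f]\log E[f],\qquad \mathcal A(f)=\sum_vE\big[\operatorname{Ent}(f\mid X\setminus\{v\})\big].$$

We will show that $\operatorname{Ent}f\le C_0\,\mathcal A(f)$ for a constant $C_0=C_0(\delta,D,\eta)$.

*Small fugacity.* We first show that, on any graph,

$$\operatorname{Ent}f\le2\mathcal A(f)\qquad\text{if }\lambda\Delta\le1/4. \tag{2}$$

Call $v$ *free* in $\sigma$ if $\sigma\cap\Gamma[v]=\emptyset$. Let $L$ generate the continuous-time chain that removes each occupied vertex at rate $1$ and adds each free vertex at rate $\lambda$. Let $f$ evolve by $\partial_tf=Lf$. For free $v$ put $y_v=f(\sigma\cup\{v\})/f(\sigma)-1$, and let $\xi(y)=y\log(1+y)$. Then

$$-\partial_t\operatorname{Ent}f=I:=\lambda\sum_\sigma\mu(\sigma)f(\sigma)\sum_{v\text{ free}}\xi(y_v).$$

Fix $v$. On the sets $\sigma$ in which $v$ is free, put $f_0(\sigma)=f(\sigma)$, $f_1(\sigma)=f(\sigma\cup\{v\})$ and $\bar f=(f_0+\lambda f_1)/(1+\lambda)$. The term of $\mathcal A(f)$ indexed by $v$ is $\sum_\sigma\mu(\sigma)\Psi(f_0,f_1)$, where

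$$\Psi(f_0,f_1)=f_0\log(f_0/\bar f)+\lambda f_1\log(f_1/\bar f).$$

The function $\Psi$ is jointly convex, with partial derivatives $\log(f_0/\bar f)$ and $\lambda\log(f_1/\bar f)$. If $L_v$ is the generator on $G-\Gamma[v]$, then

$$\partial_tf_0=L_vf_0+\lambda f_0\sum_{w\in\Gamma[v]\text{ free}}y_w,\qquad \partial_tf_1=L_vf_1+f_0-f_1.$$

By convexity, the two terms containing $L_v$ contribute at most $\sum_\sigma\mu(\sigma)L_v[\Psi(f_0,f_1)](\sigma)$, which is zero by stationarity. With $p=\lambda/(1+\lambda)$, the other terms give

$$\partial_t\mathcal A(f)\le-I-\lambda\sum_\sigma\mu(\sigma)f(\sigma)\sum_{v\text{ free}}\ \sum_{w\in\Gamma(v)\text{ free}}y_w\log(1+py_v).$$

For $y>-1$ we have $|\log(1+py)|\le\lambda|y|$. For $a>0$ and $0<b<1$,

$$\xi(a)+\xi(-b)\ge\frac{a^2}{1+a}+b^2\ge\frac{(a+b)^2}{2+a}\ge ab.$$

Hence $-y_w\log(1+py_v)\le\lambda(\xi(y_v)+\xi(y_w))$; the left side is positive only when $y_v$ and $y_w$ have opposite signs. It follows that $\partial_t\mathcal A(f)\le-(1-2\lambda\Delta)I\le-I/2$. Integrating over $t\in[0,\infty)$ proves (2).

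*Marginals.* Let $h(r)=r\log r-r+1$. Take an induced subgraph with a uniform fugacity $\lambda_0\le\lambda$, and a positive $f$ with $E[f]=1$. Put $r_v=E[f\mid v\in X]$. We claim that

$$\sum_vm_vh(r_v)\le C_1\operatorname{Ent}f \tag{3}$$

for some $C_1=C_1(\delta,D,\eta)$. Let $\zeta=e^{2D}$ and $r^*=(e\zeta)^2$. Note that $m_v\ge\lambda_0(1+\lambda_0)^{-\Delta-1}\ge\lambda_0/\zeta$. We apply the entropy inequality

$$\operatorname{Ent}f\ge\sum_vm_vr_vg_v-\log E\exp\Big(\sum_vg_vX_v\Big)$$

to two choices of $g$.

If all $|g_v|\le\delta/2$, then (1) applies to the fugacities $\lambda_0e^{\tau g_v}$ for $0\le\tau\le1$. Their marginals are at most $2\lambda_0\le2\zeta m_v$. By Taylor's theorem, the logarithm above is at most $\sum_vm_v(g_v+\eta\zeta g_v^2)$. Let $\kappa=\min\{\delta/(2r^*),1/(2\eta\zeta)\}$. Take $g_v=\kappa(r_v-1)$ if $r_v\le r^*$, and $g_v=0$ otherwise. Since $h(r)\le(r-1)^2$, we get

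$$\operatorname{Ent}f\ge\frac\kappa2\sum_{r_v\le r^*}m_vh(r_v).$$

Next take $g_v=\log(r_v/\zeta)$ if $r_v>r^*$, and $g_v=0$ otherwise. Since $\Pr[U\subseteq X]\le\lambda_0^{|U|}$ for every set $U$, the logarithm is at most $\lambda_0\sum_v(e^{g_v}-1)\le\sum_{r_v>r^*}m_vr_v$. Therefore

$$\operatorname{Ent}f\ge\sum_{r_v>r^*}m_vr_v\big(\log(r_v/\zeta)-1\big)\ge\frac12\sum_{r_v>r^*}m_vh(r_v).$$

This proves (3) with $C_1=2+2/\kappa$.

*Reduction to small fugacity.* Let $X\sim\mu$, and form $Y_t$ by deleting each element of $X$ independently with probability $t$. Given $Y_t=S$, the set $X\setminus S$ has the hard-core distribution on $G-\bigcup_{v\in S}\Gamma[v]$ with fugacity $t\lambda$. Denote its marginals by $m_v(S)$. For independent sets $S$, put

$$\pi(S)=\Pr[Y_t=S],\qquad F(S)=E[f\mid Y_t=S].$$

Let $\mathcal E(t)=E[\operatorname{Ent}(f\mid Y_t)]=E[f\log f]-\sum_S\pi(S)F(S)\log F(S)$.

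Both $u=\pi$ and $u=\pi F$ satisfy

$$(1-t)\,\partial_tu(S)=\sum_{v\notin S}u(S\cup\{v\})-|S|\,u(S),$$

where $u$ vanishes on sets that are not independent. Also $\pi(S\cup\{v\})=\frac{1-t}t\pi(S)m_v(S)$. Differentiating $\mathcal E$ for $0<t<1$ therefore gives

$$\mathcal E'(t)=\frac1t\sum_S\pi(S)F(S)\sum_{v\text{ free in }S}m_v(S)\,h\!\left(\frac{F(S\cup\{v\})}{F(S)}\right)\le\frac{C_1}t\,\mathcal E(t).$$

The inequality is (3) for the conditional model and the function $f/F(S)$, because $F(S\cup\{v\})=E[f\mid Y_t=S,\ v\in X]$.

Thus $\operatorname{Ent}f=\mathcal E(1)\le(4D)^{C_1}\mathcal E(t_0)$ for $t_0=1/(4D)$. Applying (2) conditionally on $Y_{t_0}$,

$$\mathcal E(t_0)\le2\sum_vE\big[\operatorname{Ent}(f\mid X\setminus\{v\},Y_{t_0})\big]\le2\mathcal A(f),$$

where the last step is Jensen's inequality. So we may take $C_0=2(4D)^{C_1}$.

By convexity, $\operatorname{Ent}(Pf)\le\operatorname{Ent}f-\mathcal A(f)/n\le(1-\frac1{C_0n})\operatorname{Ent}f$. This extends to $f\ge0$ by continuity. The initial relative entropy is at most $\max_\sigma\log(1/\mu(\sigma))\le n\log(2n(1+D))$, and Pinsker's inequality finishes the proof. ■

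## 3 Analysis

We establish (1) by a recursive coupling, a technique of Goldberg, Martin and Paterson [16] that Chen and Gu [9] applied to claw-free graphs. Until the proof of Theorem 1, all fugacities satisfy $0<\lambda_v\le\lambda$.

Give each vertex a weight $\phi_v>0$, to be chosen later. For distributions $\nu,\nu'$ on subsets of $V$, let $\Phi(\nu,\nu')$ be the minimum, over all couplings $(X,X')$, of the expected total weight of $X\triangle X'$. This is a metric, and it is convex in each argument. For an induced subgraph $H$ and a vertex $v\notin V(H)$, define

$$R(H,v)=\frac{Z_H}{Z_{H-\Gamma(v)}}\ge1,\qquad T(H,v)=\phi_v+\Phi(\mu_H,\mu_{H-\Gamma(v)}).$$

If $v$ is added to $H$, then $T(H,v)$ bounds the distance between the distributions conditioned on $v\in X$ and on $v\notin X$.

Fix $H$ and $v$, and let $S=\Gamma(v)\cap V(H)$. For $A\subseteq S$ put

$$H_A=H-(S\setminus A),\qquad z(A)=Z_{H_A}/Z_{H_\emptyset}.$$

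Then $z$ is increasing, $z(\emptyset)=1$ and $z(S)=R(H,v)$. For $w\in A$, write $A^w=A\setminus\Gamma[w]$. Splitting on whether $w$ is occupied gives

$$z(A)=z(A\setminus\{w\})+x\,z(A^w),\qquad\text{where }x=\frac{\lambda_w}{R(H_{A^w},w)}\le\lambda. \tag{4}$$

A *sweep* is the following random process. Start with $A=S$. While $A$ is nonempty, select some $w\in A$, by a rule that may depend on the past, and *examine* it:

- With probability $x\,z(A^w)/z(A)$, declare a *hit* at $w$. Record $x_w=x$ and $H^w=H_{A^w}$, and replace $A$ by $A^w$.
- Otherwise replace $A$ by $A\setminus\{w\}$.

Let $J$ be the set of hits. Each vertex is examined at most once, and each examination is a hit with conditional probability at most $\lambda$.

Before the general argument, consider a triangle on $v,w,y$, with unit weights and uniform fugacity, and let $H$ be the edge $wy$. Summing absolute influences over Weitz's tree bounds $\Phi(\mu_H,\mu_{H-\Gamma(v)})$ by $\frac{2\lambda}{1+\lambda}$. This is the same value as if the edge $wy$ were absent, because the tree contains the path $v,w,y$. In a sweep, a hit at $w$ removes $y$ at no charge. The next lemma then gives the exact value $\frac{2\lambda}{1+2\lambda}$.

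**Lemma 4** *For every selection rule,*

$$T(H,v)\le\phi_v+E\sum_{w\in J}T(H^w,w).$$

*Moreover, each $w\in J$ satisfies $w\notin V(H^w)$ and $\Gamma(w)\cap V(H^w)\subseteq\Gamma(w)\setminus\Gamma[v]$.*

**Proof:** Let $d(A)=\Phi(\mu_{H_A},\mu_{H_\emptyset})$. Suppose that $w\in A$ is examined, and let $p$ be the probability of a hit. By (4), $p$ is the probability that $w$ is occupied under $\mu_{H_A}$.

Given that $w$ is unoccupied, the distribution is $\mu_{H_{A\setminus\{w\}}}$. Given that $w$ is occupied, the other vertices have distribution $\mu_{H_{A^w}-\Gamma(w)}$. In the second case we pass to $\mu_{H_\emptyset}$ by way of $\mu_{H_{A^w}}$. Convexity and the triangle inequality give

$$d(A)\le(1-p)\,d(A\setminus\{w\})+p\,\big(T(H_{A^w},w)+d(A^w)\big).$$

Iterating until $A=\emptyset$ proves the inequality.

The set $A^w$ avoids $\Gamma[w]$. So all neighbors of $w$ in $H^w$ lie in $V(H)\setminus S$, which is disjoint from $\Gamma[v]$. ■

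Thus the recursion follows only walks in which every three consecutive vertices form an induced path.

We next choose the selection rule. Put

$$\beta=\frac{k-1}{2k}\in\Big[\frac14,\frac12\Big),\qquad\gamma=\frac\beta{1-\beta}=\frac{k-1}{k+1}.$$

The following bound has the Hölder form used by Sinclair, Srivastava, Štefankovič and Yin [20]. The rule is modeled on Erdős's proof of Turán's theorem [13].

**Lemma 5** *Suppose that $S$ contains no independent set of size $k+1$. For any positive numbers $(c_w)_{w\in S}$, there is a selection rule such that*

$$E\sum_{w\in J}\Big(\frac{c_w}{x_w}\Big)^\beta\le\Big(\frac{c(S)\,z(S)}{\Lambda_k}\Big)^\beta,\qquad\text{where }c(A)=\sum_{w\in A}c_w.$$

**Proof:** We begin with a one-variable estimate. Let $g(t)=(1-e^{-t})e^{-\gamma t}$ and $t^*=\log\frac k{k-1}$. We have

$$g'(t)=e^{-\gamma t}\big((1+\gamma)e^{-t}-\gamma\big),\qquad g''(t)=e^{-\gamma t}\big(\gamma^2-(1+\gamma)^2e^{-t}\big).$$

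So $g$ is concave while it increases, and it decreases afterwards. Also $g(t^*)=e^{-\gamma t^*}/k$ and $g'(t^*)=\gamma e^{-\gamma t^*}>0$. Hence the tangent at $t^*$, which we write as $at+b$, lies above $g$ on all of $[0,\infty)$. Since $\Lambda_k=e^{(k+1)t^*}$, every $z\ge1$ satisfies

$$a\log z+kb=e^{-\gamma t^*}\big(1+\gamma(\log z-kt^*)\big)\le(z/\Lambda_k)^\gamma. \tag{5}$$

For $A\subseteq S$ and $j\ge0$, define

$$V_j(A)=\beta\,c(A)+(1-\beta)\big(a\log z(A)+jb\big).$$

We claim that if $A$ has independence number at most $j$, then some rule started from $A$ has $E\sum_{w\in J}(c_w/x_w)^\beta\le V_j(A)$. We use induction on $j$. For $j=0$ the set $A$ is empty and both sides vanish.

Let $j\ge1$. Among the subsets of $A$ with independence number at most $j-1$, choose $Q$ to maximize

$$U(Q)=(1-\beta)\Big(\frac{z(Q)}{z(A)}\Big)^\gamma+V_{j-1}(Q).$$

Examine the vertices $w_1,\dots,w_r$ of $A\setminus Q$ in a fixed order, stopping at the first hit. If there is none, the remaining set is $Q$. If the first hit is at $w_i$, call the remaining set $Q_i$, and let $x_i$ be the recorded value. The set $Q_i$ lies in $A\setminus\Gamma[w_i]$, so its independence number is at most $j-1$. In either case we continue with the rule given by induction.

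By (4), the probabilities of these outcomes telescope to

$$\pi_0=\frac{z(Q)}{z(A)}\quad\text{(no hit)},\qquad\pi_i=\frac{x_i\,z(Q_i)}{z(A)}\quad\text{(first hit at }w_i).$$

The weighted AM–GM inequality gives

$$\Big(\frac{c_{w_i}}{x_i}\Big)^\beta=\Big(\frac{c_{w_i}}{\pi_i}\Big)^\beta\Big(\frac{z(Q_i)}{z(A)}\Big)^{\gamma(1-\beta)}\le\beta\,\frac{c_{w_i}}{\pi_i}+(1-\beta)\Big(\frac{z(Q_i)}{z(A)}\Big)^\gamma.$$

Since $U(Q_i)\le U(Q)$, we obtain

$$\begin{aligned}
E\sum_{w\in J}\Big(\frac{c_w}{x_w}\Big)^\beta
&\le\beta\,c(A\setminus Q)+\sum_{i=1}^r\pi_iU(Q_i)+\pi_0V_{j-1}(Q)\\
&\le\beta\,c(A\setminus Q)+(1-\beta)(1-\pi_0)\pi_0^\gamma+V_{j-1}(Q).
\end{aligned}$$

Now $(1-\pi_0)\pi_0^\gamma=g(\log(1/\pi_0))\le a\log\frac{z(A)}{z(Q)}+b$. So the right side is at most $V_j(A)$, which proves the claim.

Take $A=S$ and $j=k$. By (5), the expectation is at most $\beta\,c(S)+(1-\beta)(z(S)/\Lambda_k)^\gamma$. The lemma is trivial for empty $S$, and is otherwise homogeneous in $c$. So we may scale $c$ to make $c(S)=(z(S)/\Lambda_k)^\gamma$ before choosing the rule. The bound then equals $(z(S)/\Lambda_k)^\gamma=(c(S)z(S)/\Lambda_k)^\beta$. ■

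We can now choose the weights and bound the variance.

**Lemma 6** *Under the hypotheses of Theorem 1, inequality (1) holds for every induced subgraph and all fugacities $0<\lambda_v\le\lambda$, with $\eta=1+32(D/\delta)^{3/2}$.*

**Proof:** Put $\varepsilon=\delta/(2D)$ and $\Lambda'=(1-\delta/2)\Lambda_k$, so that $\varepsilon<\Lambda'<8$. Define an operator $B$ on functions of the directed edges of $G$ by

$$(B\omega)(u,v)=\sum_{w\in\Gamma(v)\setminus\Gamma[u]}\omega(v,w)+\varepsilon\sum_{w\in\Gamma(v)}\omega(v,w).$$

For each $v$, it maps the values on edges leaving $v$ to the values on edges entering $v$. The matrix of this map is $M_v$ plus $\varepsilon$ times the all-ones matrix. Therefore

$$\lambda\|B\|_2\le\lambda\rho+\varepsilon\lambda\Delta\le(1-\delta)\Lambda_k+\delta/2<\Lambda'.$$

So the series $\omega=\sum_{\ell\ge0}(\lambda B/\Lambda')^\ell\mathbf 1$ converges to a positive function with $\Lambda'\omega=\Lambda'\mathbf 1+\lambda B\omega$. Set

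$$\phi_v=\Big(1+\lambda\sum_{w\in\Gamma(v)}\omega(v,w)\Big)^\beta.$$

The equation for $\omega$ shows that every directed edge $(u,v)$ satisfies

$$\lambda\sum_{w\in\Gamma(v)\setminus\Gamma[u]}\omega(v,w)\le\Lambda'\omega(u,v),\qquad\phi_v\le K_0\,\omega(u,v)^\beta, \tag{6}$$

where $K_0=\sqrt{8/\varepsilon}=4\sqrt{D/\delta}$.

Let $K=8K_0/\delta$. We claim that whenever $uv$ is an edge, $v\notin V(H)$, and $\Gamma(v)\cap V(H)\subseteq\Gamma(v)\setminus\Gamma[u]$, we have

$$T(H,v)\le K\big(\omega(u,v)R(H,v)\big)^\beta. \tag{7}$$

We use induction on the number of vertices of $H$. Let $S=\Gamma(v)\cap V(H)$. An independent subset of $S$ together with $u$ is an independent subset of $\Gamma(v)$. Hence $S$ has no independent set of size $k+1$, and we may run the sweep of Lemma 5 with $c_w=\lambda\omega(v,w)$.

For each hit $w$, the graph $H^w$ is smaller than $H$. By Lemma 4 it satisfies the condition of the claim for the edge $vw$. Since $R(H^w,w)=\lambda_w/x_w$, induction gives

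$$T(H^w,w)\le K(c_w/x_w)^\beta. \tag{8}$$

Combining Lemmas 4 and 5 with (6), and using $R(H,v)\ge1$,

$$T(H,v)\le\phi_v+K\Big(\frac{c(S)R(H,v)}{\Lambda_k}\Big)^\beta\le\big(K_0+K(1-\delta/2)^\beta\big)\big(\omega(u,v)R(H,v)\big)^\beta.$$

As $(1-\delta/2)^\beta\le1-\delta/8$, this proves (7). When $S$ is empty there are no hits, which also covers the base case.

Now let $H$ be any induced subgraph, let $v\notin V(H)$, and run a sweep with any rule. Lemma 4 and (7) again give (8) for every hit. By (4), an examination with value $x$ is a hit with probability at most $x$. Its expected contribution to $\sum_{w\in J}(c_w/x_w)^\beta$ is therefore at most $x^{1-\beta}c_w^\beta\le\lambda\omega(v,w)^\beta$. By Hölder's inequality,

$$T(H,v)\le\phi_v+K\sum_{w\in\Gamma(v)}\lambda\,\omega(v,w)^\beta\le\big(1+K(\lambda\Delta)^{1-\beta}\big)\phi_v\le\eta\,\phi_v. \tag{9}$$

Finally, take a sample $X$ on an induced subgraph $H'$, and let $v\in V(H')$. We have

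$$\operatorname{Cov}(X_u,X_v)=m_v(1-m_v)\big(\Pr[u\in X\mid v\in X]-\Pr[u\in X\mid v\notin X]\big).$$

Applying (9) to $H=H'-v$ gives $\sum_u\phi_u|\operatorname{Cov}(X_u,X_v)|\le\eta\,m_v\phi_v$. Since $2|g_ug_v|\le g_u^2\phi_v/\phi_u+g_v^2\phi_u/\phi_v$,

$$\operatorname{Var}\Big(\sum_vg_vX_v\Big)\le\sum_v\frac{g_v^2}{\phi_v}\sum_u\phi_u|\operatorname{Cov}(X_u,X_v)|\le\eta\sum_vm_vg_v^2.\qquad■$$

**Proof of Theorem 1:**

We have $e^{\delta/2}(1-\delta)\le1-\delta/2$ and $e^{\delta/2}\le2$. So Lemma 6 applies with $(e^{\delta/2}\lambda,\ \delta/2,\ 2D)$ in place of $(\lambda,\delta,D)$. This is the hypothesis of Theorem 3, with $\eta$ depending only on $\delta$ and $D$. ■

**Proof of Theorem 2:**

We use the standard clique blow-up. Let $G_0$ have $n_0$ vertices and maximum degree at most $k+1$. Replace each vertex by a clique of size $s$, and each edge by a complete bipartite graph, and call the result $G$.

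A neighborhood in $G$ consists of the $s-1$ twins of the vertex and at most $k+1$ further cliques of size $s$. The twins are adjacent to everything else in the neighborhood. Any other vertex has at most $ks$ non-neighbors in it. Hence $G\in\mathcal G$. Also $Z_G(\lambda)=Z_{G_0}(s\lambda)$ and $s\lambda^*=\lambda_c(k+1)$.

For $d\ge3$ and any fugacity above $\lambda_c(d)$, there is no FPRAS for the partition function on graphs of maximum degree $d$ unless $\mathrm{NP}=\mathrm{RP}$ [14, 21]. This proves (b).

For (a), we use the result of Mossel, Weitz and Wormald [19]. For each $d\ge3$ and every fugacity in some interval just above $\lambda_c(d)$, the dynamics has mixing time exponential in the number of vertices on almost every $d$-regular bipartite graph. Take such a $G_0$ for $d=k+1$ and fugacity $s\lambda$, and let $P_0$ be its transition matrix.

The matrix $P_0$ is positive semidefinite, and its stationary probabilities are at least $e^{-O(n_0)}$. So its spectral gap is $e^{-\Omega(n_0)}$. Project the dynamics on $G$ to $G_0$ by recording which cliques are occupied. The projection is a Markov chain with transition matrix

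$$I+\frac{1+s\lambda}{s+s\lambda}(P_0-I).$$

The coefficient is at most $1$, so the dynamics on $G$ also has gap $e^{-\Omega(n_0)}$. Its mixing time is therefore $e^{\Omega(n)}$. ■

**Remark:**

The argument does not cover the boundary case $\lambda\rho=\Lambda_k$, because the constant in Lemma 6 grows like $\delta^{-3/2}$. The constant in Theorem 1 also depends on $\lambda\Delta$. This quantity is at most $8\Delta/\rho$, so the dependence matters only when $\rho$ is much smaller than $\Delta$, that is, when every large neighborhood is close to a clique. We do not know whether it can be removed.
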